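# BEFORE EXECUTION COLLAPSES: THE PREDICTION–EXECUTION FRONTIER OF PRIVILEGED DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On-policy self-distillation often lets the teacher see the correct answer. A recent analysis of a step-by-step lookup task shows that, with a fixed rate of privilege and enough training, the student answers better at the end of its reasoning (*prediction*) but reaches the end less often (*execution*). This does not say how much execution a given gain in prediction has to cost, since training can stop early and privilege can be annealed, pulsed, or withdrawn. We determine that cost over all such schedules for long reasoning chains, and find two regimes. Up to a critical prediction accuracy, the optimal trade-off at small step size is an explicit curve. It depends on the initial completion probability but not on the depth $d$, and it is attained by full privilege with early stopping. Beyond the critical accuracy, every constant schedule has exponentially small completion. Letting execution collapse and then withdrawing the reference gives completion of order $1/\log d$, and we prove that no schedule achieves a better order. Finally, a teacher that never stops early removes the trade-off when used before privileged training, but overcomes neither limit when used afterwards.

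## 1 INTRODUCTION

In on-policy self-distillation, a model learns from a copy of itself that scores its trajectories while seeing a reference answer (Zhao et al., 2026). The reference improves the teacher's answers, but it can also shorten the student's reasoning and lower its accuracy (Kaur et al., 2026; Peng et al., 2026).

Anonymous (2027) explains this by separating **prediction**, the accuracy of the answer given after the required reasoning, from **execution**, the probability of finishing that reasoning. A teacher that knows the answer tends to stop early, and the student inherits this tendency along with the better answers. When the teacher sees the reference with a fixed probability $\rho$, prediction rises and execution falls. On a long enough chain, the converged student is worse than the initial one.

The converged student, however, is only one of many that the same teacher can produce. One could stop before the damage accumulates, or withdraw the reference and hope that execution returns before the better answers are forgotten. One could also alternate between the two indefinitely. This leads to our question: *among all ways of timing privileged supervision, what is the largest completion probability compatible with a given prediction accuracy?*

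The difficulty is that each reasoning step is trained at a rate set by all earlier steps. Damage to execution therefore changes the relative speeds of learning, forgetting, and repair, by factors that can be exponential in the depth. We answer the question in the finite-update model of Anonymous (2027), with no restriction on the length or shape of the schedule. There are three contributions.

1. **An exact frontier.** We find the optimal trade-off in the limit of long chains and small steps, and show that early stopping attains it (Theorem 1). This gives a necessary and sufficient condition for some schedule to improve overall accuracy in that limit (Corollary 1).
2. **A logarithmic law after collapse.** Past a critical accuracy, the optimal completion is $\Theta(1/\log d)$. Schedules that never reduce privilege achieve only $e^{-\Omega(d)}$ (Theorem 2).
3. **Prevention succeeds where repair fails.** Training the student to continue removes the trade-off if it comes first, and leaves both upper bounds intact if it comes last (Theorem 3).

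## 2 RELATED WORK

### 2.1 Privileged Distillation and Premature Stopping

The closest work is Anonymous (2027), from which we take the task, the update rule, and the terminal training clock. Its Theorem 2 treats constant $\rho$ and proves a separation after sufficiently many updates. It does not optimize over stopping times or schedules. Its PROCESS protocol avoids the loss of execution by using the reference only at the terminal position, which requires knowing where the reasoning ends. A schedule needs no such annotation.

Empirical methods adapt how much of the reference the teacher sees (Han et al., 2026; Du et al., 2026), anchor selected tokens to the base model (Peng et al., 2026), or add a loss on the decision to stop (He et al., 2026). Zuin et al. (2026) measure trade-offs between acquisition and retention in language models and in a simulated model. To our knowledge, no earlier result bounds what all privilege schedules can achieve.

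### 2.2 Dynamics of On-Policy Learning

DAgger schedules the policy that collects states (Ross et al., 2011), whereas we schedule the teacher that labels them. Li et al. (2021) use sequential dependence along a chain to make softmax policy gradient exponentially slow. Strauss et al. (2026) analyze how the distillation objective affects learning order and speed under a fixed teacher. Those results concern the time needed to reach a target. Ours concern which students can be reached at all.

Two classical ideas inform the analysis. The long chain behaves like a single logistic unit, as in the breakthrough curve of an adsorption column (Bohart & Adams, 1920). The potential in Lemma B.6 is modeled on the Abel function of the map $m\mapsto m+\log m$ (Szekeres, 1958). No theorem from either work is used.

## 3 PROBLEM SETUP

**The task and the student.** We use Setting 2 of Anonymous (2027). The answer is obtained by applying $d+1$ random permutations of $M$ states to a starting state, and $u=1/M$ is chance accuracy. At step $j\le d$, the student reports the correct next state with probability $c_j=\sigma(z_j)$, where $\sigma(y)=1/(1+e^{-y})$. With probability $h_j=1-c_j$, it stops and guesses uniformly. After $d$ continuations it answers correctly with probability $a=\sigma(w)$. Writing $v_j=c_1\cdots c_j$ and $v_0=1$, the completion probability and the two accuracies are

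$$P=v_d,\qquad A_{\rm forced}=a,\qquad A_{\rm free}=u+(a-u)P. \tag{3.1}$$

**The teacher.** Without the reference, the frozen teacher stops with probability $\varepsilon$ at each intermediate step and has terminal accuracy $a_0$. With the reference, it stops with probability $\beta$ and has terminal accuracy $a_{\rm ref}$. We assume $0<\varepsilon<\beta<1$ and $u<a_0<a_{\rm ref}<1$, and write $c_{\rm ref}=1-\beta$. The student starts at $h_j=\varepsilon$ and $a=a_0$.

**Schedules.** Fix a maximal step size $0<\eta\le1$. A *schedule* chooses a horizon $N$, privilege probabilities $\rho_n\in[0,1]$, and step sizes $\eta_n\in(0,\eta]$. Population gradient steps on the token-summed forward KL, with the student's prefixes held fixed, give

$$\begin{aligned}
z_j(n+1)&=z_j(n)+\eta_n v_{j-1}(n)\,[h_j(n)-g_n],\qquad g_n=(1-\rho_n)\varepsilon+\rho_n\beta,\\
w(n+1)&=w(n)+\eta_n P(n)\,[(1-\rho_n)a_0+\rho_n a_{\rm ref}-a(n)].
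\end{aligned}\tag{3.2}$$

These are equations (4.2)–(4.3) of Anonymous (2027) with $\rho$ and the step size allowed to vary. Because the updates are deterministic, schedules include every rule that adapts to the student. The *terminal exposure* is $H_N=\sum_{n<N}\eta_nP(n)$.

The process (3.2) omits malformed tokens, which the underlying network suppresses with a logit $-L$. Proposition B.8 shows that $L$ of order $d^2$ keeps the network's accuracies within $e^{-d}$ of (3.1), uniformly over schedules and horizons.

**The frontier.** For $a_0\le\alpha<a_{\rm ref}$, define

$$\Pi_{d,\eta}(\alpha)=\sup\{P(N):\text{ schedules with }a(N)\ge\alpha\}.$$

As $d$ grows, we fix $M,\beta,a_0,a_{\rm ref}$ and the initial completion $P_0=(1-\varepsilon)^d\in(0,1)$. Fixing $\varepsilon$ instead would put the initial model at chance. Asymptotic constants may depend on these fixed quantities and on $\alpha$ and $\eta$, but never on $d$ or the schedule.

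## 4 MAIN RESULTS

The results are expressed through

$$T(\alpha)=\int_{a_0}^{\alpha}\frac{dy}{y(1-y)(a_{\rm ref}-y)},\qquad \Phi(\alpha)=1-(1-P_0)e^{\beta T(\alpha)},\qquad \kappa_\eta=\frac{1-\eta/4}{1+\eta}.$$

Here $T(\alpha)$ is the terminal exposure needed to reach accuracy $\alpha$ under full privilege with infinitesimal steps. It increases from $0$ to $\infty$ on $[a_0,a_{\rm ref})$.

The *critical accuracy* $a_c$ solves $\beta T(a_c)=\log\frac1{1-P_0}$, so $\Phi(a_c)=0$. Let $a_c(\eta)$ solve the same equation with $\kappa_\eta\beta$ in place of $\beta$. Then $a_c<a_c(\eta)<a_{\rm ref}$, and $a_c(\eta)\to a_c$ as $\eta\to0$. All proofs are in the appendix.

### 4.1 The Price of Prediction

**Theorem 1 (The frontier).** *Let $a_0<\alpha<a_{\rm ref}$.*

**(i) Early stopping.** *At any depth, use $\rho_n=1$ and $\eta_n=\eta$, and stop at the first $N$ with $H_N\ge T(\alpha)$. Then $a(N)\ge\alpha$ and*

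$$P(N)\ge1-(1-P_0)\exp\big(e^{\eta}\beta\,[T(\alpha)+\eta]\big).$$

**(ii) All schedules.** *For each $\eta$,*

$$\limsup_{d\to\infty}\Pi_{d,\eta}(\alpha)\le\big[1-(1-P_0)e^{\kappa_\eta\beta T(\alpha)}\big]_+ .$$

**(iii) The limit.** *As $d\to\infty$ and $\eta\to0$ at any relative rate,*

$$\boxed{\ \Pi_{d,\eta}(\alpha)\longrightarrow\big[1-(1-P_0)e^{\beta T(\alpha)}\big]_+\ }\tag{4.1}$$

The mechanism is visible in continuous time, where (3.2) gives

$$\frac{d}{dH}\log(1-P)=g-\bar h,\qquad \bar h=\frac{\sum_j v_{j-1}h_j^2}{\sum_j v_{j-1}h_j}.\tag{4.2}$$

While stopping is spread thinly over many steps, $\bar h$ is negligible. Each unit of privileged terminal exposure then multiplies the probability of stopping early by $e^{\beta}$, whatever the depth. The initial model can thus absorb a total of $\beta^{-1}\log\frac1{1-P_0}$ units.

Identity (4.2) does not prove the upper bound, because a schedule can make $\bar h$ large and then exploit it to recover. The main work is to show that such excursions cannot end with completion bounded away from zero above the curve (4.1).

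**Corollary 1 (When privilege can help).** *In the limit of Theorem 1(iii), the supremum of $A_{\rm free}$ over schedules tends to $u+\max_{a_0\le\alpha\le a_c}(\alpha-u)\Phi(\alpha)$. This exceeds the initial free accuracy if and only if*

$$P_0\,a_0(1-a_0)(a_{\rm ref}-a_0)>\beta\,(1-P_0)(a_0-u).\tag{4.3}$$

For every fixed $\rho>0$, training to convergence gives free accuracy tending to chance as $d\to\infty$. Condition (4.3) has no dependence on depth, and it holds whenever the initial model finishes reliably enough.

### 4.2 What Can Be Recovered After Collapse

Beyond $a_c$, the limit (4.1) is zero. The rate at which completion vanishes depends sharply on the schedule.

**Theorem 2 (The logarithmic law).** *Fix $0<\eta\le1$ and $a_c(\eta)<\alpha<a_{\rm ref}$.*

**(i) Without withdrawal.** *If $\rho_n$ is nondecreasing and $a(N)\ge\alpha$, then $P(N)\le e^{-\Omega(d)}$. This includes every constant schedule at every stopping time.*

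**(ii) With one withdrawal.** *A phase with $\rho_n=1$ followed by a phase with $\rho_n=0$ achieves $a(N)\ge\alpha$ and $P(N)=\Omega(1/\log d)$.*

**(iii) Optimality.** *Over all schedules,*

$$\boxed{\ \Pi_{d,\eta}(\alpha)=\Theta(1/\log d)\ }\tag{4.4}$$

Informally, collapse protects what the terminal position has learned. After withdrawal, the terminal position is rarely visited, so it forgets slowly while the earlier steps are repaired. By the time it has received constant exposure, the step $k$ places before it has received about $k\log k$. That step then stops with probability about $1/(k\log k)$. These probabilities sum to $\log\log d$, which leaves completion of order $1/\log d$. Part (iii) shows that gradual annealing, repeated pulses, and changing step sizes can improve on one abrupt withdrawal by at most a constant factor.

### 4.3 Prevention and Repair

The unreferenced teacher itself sometimes stops early, so one might expect a better teacher to overcome these limits. Define a *continuation update* to be (3.2) with $\rho_n=0$ and with the stopping target replaced by $g_n=0$. This distills from a teacher that always finishes and has the original terminal accuracy.

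**Theorem 3 (Order of supervision).** *Fix $0<\eta\le1$ and $a_0<\alpha<a_{\rm ref}$.*

**(i) Repair.** *The upper bounds in Theorems 1(ii) and 2(iii) remain valid, on the same ranges of $\alpha$, if a schedule may be followed by any number of continuation updates.*

**(ii) Prevention.** *For every $\delta\in(0,1)$, making $O(d/\delta)$ continuation updates first and then using full privilege with early stopping achieves $a(N)\ge\alpha$ and $P(N)\ge1-\delta$.*

Continuation updates erase gains in prediction as they restore execution. Before privileged training there are no gains to erase, so these updates can enlarge the budget $\beta^{-1}\log\frac1{1-P}$ without limit.

## 5 A WORKED EXAMPLE

Take $M=8$, $a_0=0.60$, $a_{\rm ref}=0.87$, and $\beta=0.2$, which are close to the teacher values in the early-answer experiment of Anonymous (2027). With $P_0=0.99$, formula (4.1) gives the following values. They are evaluations of the formula, not measurements.

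| Prediction $\alpha$ | Exposure $T(\alpha)$ | Best completion | Free accuracy |
|---|---|---|---|
| 0.60 | 0 | 0.990 | 0.595 |
| 0.70 | 2.05 | 0.985 | 0.691 |
| 0.80 | 6.93 | 0.960 | 0.773 |
| 0.85 | 15.87 | 0.761 | 0.677 |
| $a_c\approx0.862$ | 23.03 | 0 | 0.125 |

The same teacher can therefore add about 18 points of free accuracy or reduce the student to chance, depending only on when training stops.

## 6 CONCLUSION AND LIMITATIONS

On long chains, the cost of privileged supervision is governed by the initial probability of stopping early. Early stopping spends the resulting budget optimally. Once the budget is exceeded, withdrawal recovers completion of order $1/\log d$, and no schedule recovers more.

The results assume exact population gradients, a frozen teacher that behaves identically at every intermediate step, and a separate continuation logit for each depth. They do not cover sampled updates, adaptive optimizers, or parameters shared across depths, and we report no language-model experiments. At fixed $\eta$, the two bounds in Theorem 1 differ by $O(\eta)$. We do not determine the constant in (4.4), and we make no efficiency claim for the first phase in Theorem 2(ii).

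## REFERENCES

Anonymous. Beyond Answer Quality: Prediction and Execution under Privileged Distillation. Under review at ICLR, 2027.

G. S. Bohart and E. Q. Adams. Some Aspects of the Behavior of Charcoal with Respect to Chlorine. *Journal of the American Chemical Society*, 42, 1920.

J. Du, W. Xie, T. Du, S. Guo, Q. Ren, and J. Zhang. Learning from a Thoughtful Teacher: Adaptive On-Policy Self-Distillation for Mathematical Reasoning. arXiv:2609.32667, 2026.

Z. Han, T. Zhang, H. Wang, and Y. Sun. Adaptive Teacher Exposure for Self-Distillation in LLM Reasoning. arXiv:2605.11458, 2026.

C. He, W. Yi, C. Sun, C. Xiao, and L. Wen. Learning When to Continue and When to Stop: Termination-Aware OPSD. arXiv:2611.19925, 2026.

S. Kaur, N. Ri, Y. He, L. Fowl, and S. Arora. Rethinking On-Policy Self-Distillation for Thinking Models. arXiv:2607.05184, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax Policy Gradient Methods Can Take Exponential Time to Converge. arXiv:2102.11270, 2021.

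K. Peng, C. Li, Y. Ouyang, Y. Yuan, and L. Ding. Diagnosing and Mitigating Thinking Collapse in On-Policy Self-Distillation. arXiv:2607.10805, 2026.

S. Ross, G. Gordon, and J. A. Bagnell. A Reduction of Imitation Learning and Structured Prediction to No-Regret Online Learning. In *AISTATS*, 2011.

H. Strauss, L. Fowl, and N. Razin. Which Tokens, in What Order, and How Fast? A Theoretical Analysis of On-Policy Distillation Objectives. arXiv:2611.23397, 2026.

G. Szekeres. Regular Iteration of Real and Complex Functions. *Acta Mathematica*, 100, 1958.

S. Zhao, Z. Xie, M. Liu, J. Huang, G. Pang, F. Chen, and A. Grover. Self-Distilled Reasoner: On-Policy Self-Distillation for Large Language Models. arXiv:2601.18734, 2026.

L. Zuin, A. Huet, D. Rossi, and Z. Ben Houidi. Disentangling Self-Distillation: Measuring and Modeling Acquisition and Retention. arXiv:2609.39494, 2026.

## APPENDIX

A *run* is a finite sequence of scheduled or continuation updates from the initial model. Write $o_j=h_j/c_j=e^{-z_j}$ for the odds of stopping. We use the identities

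$$v_{j-1}-v_j=v_{j-1}h_j,\qquad \sum_jv_{j-1}h_j=1-P,\qquad v_{j-1}=P\prod_{i\ge j}(1+o_i).$$

For a window $n_0\le n<N$, its total and privileged terminal exposures are

$$S=\sum_{n_0\le n<N}\eta_nP(n),\qquad E=\sum_{n_0\le n<N}\eta_nP(n)\rho_n .$$

## A PROOFS OF THE MAIN THEOREMS

The bounds over all schedules come from Proposition B.7. For $a_0<\alpha'<\alpha$, it provides a constant $C$, independent of $d$ and $\eta$, such that $a(N)\ge\alpha$ implies

$$P(N)\le\max\Big\{\frac{C}{\log d},\ 1-\big(1-P_0^{\,1-1/\sqrt d}\big)e^{\kappa_\eta\beta T(\alpha')}\Big\}.\tag{A.1}$$

### A.1 Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Lemma B.1, $P(n)\ge c_{\rm ref}^d$. Hence the stopping time in (i) is finite, and $T(\alpha)\le H_N\le T(\alpha)+\eta$. Iterating Lemma B.2 gives $T(a(N))\ge H_N$ and $1-P(N)\le(1-P_0)\exp(e^\eta\beta H_N)$. This proves (i).

For (ii), let $d\to\infty$ in (A.1) and then let $\alpha'\uparrow\alpha$. Since $C$ does not depend on $\eta$, the same argument gives the upper bound in (iii). Part (i) gives the lower bound. □

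*Proof of Corollary 1.* The supremum of free accuracy is $u+\sup_\alpha(\alpha-u)\Pi_{d,\eta}(\alpha)$. Lemma B.1 gives $\Pi_{d,\eta}(a_0)=P_0$. The functions $\Pi_{d,\eta}$ are nonnegative and nonincreasing, and their pointwise limit is continuous and vanishes from $a_c$ onward. The convergence is therefore uniform, which proves the first claim.

On $[a_0,a_c)$, the derivative of $\log[(\alpha-u)\Phi(\alpha)]$ with respect to $T(\alpha)$ is

$$\frac{\alpha}{\alpha-u}(1-\alpha)(a_{\rm ref}-\alpha)-\beta\,\frac{1-\Phi(\alpha)}{\Phi(\alpha)} .$$

This is strictly decreasing in $\alpha$. The maximum thus exceeds the value at $a_0$ exactly when the derivative is positive at $a_0$, which is (4.3). □

### A.2 Theorem 2

*Proof of (i).* Since $g_n$ is nondecreasing and $h_j(0)\le g_0$, Lemma B.1 gives $h_j(n)\le h_j(n+1)\le g_n$ by induction.

We also have $z_j(n)\le z_{j+1}(n)$ for every $n$. This holds initially. If it holds at time $n$, then $v_{j-1}\ge v_j$, the inequality $h_j\le g_n$, and the monotonicity in Lemma B.1 give

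$$z_j+\eta_nv_{j-1}(h_j-g_n)\le z_j+\eta_nv_j(h_j-g_n)\le z_{j+1}+\eta_nv_j(h_{j+1}-g_n).$$

Thus $h_j(n)$ is nondecreasing in $n$ and nonincreasing in $j$.

Choose $\alpha'\in(a_c(\eta),\alpha)$, and take the window and the constant $S_*$ from Lemma B.3. Since $(1-P_0)e^{\kappa_\eta\beta T(\alpha')}>1$, there is a $\delta\in(0,1)$, independent of $d$, with

$$(1-P_0^{1-\delta})\exp\big(\kappa_\eta\beta T(\alpha')-\delta S_*\big)>1.\tag{A.2}$$

Let $k=\lceil\delta d\rceil$ and suppose $h_k(N)\le\delta$. For $j\ge k$ and $n<N$, we then have $g_n-h_j(n)\ge\gamma_n:=(g_n-\delta)_+$, and $\gamma_n\ge\beta\rho_n-\delta$.

Apply Lemma B.4 with $\tilde o_j=o_j$ for $j\ge k$ and $\tilde o_j=0$ otherwise. At least $(1-\delta)d$ steps have $j\ge k$, and each has $h_j(n_0)\ge\varepsilon$, so $\tilde Q(n_0)\ge1-P_0^{1-\delta}$. The lemma makes $\tilde Q(N)$ at least the left side of (A.2), contradicting $\tilde Q(N)\le1$. Hence $h_j(N)>\delta$ for all $j\le k$, and $P(N)\le(1-\delta)^{\delta d}$. □

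*Proof of (ii).* Use step size $\eta$ throughout, and put $s=\min\{1,\frac12(\operatorname{logit}a_{\rm ref}-\operatorname{logit}\alpha)\}$. By Lemma B.1, training with $\rho_n=1$ reaches a time $n_1$ at which $w(n_1)\ge\operatorname{logit}\alpha+s$ and $h_j(n_1)\ge\beta/2$ for all $j$.

Then set $\rho_n=0$, and let $N$ be the last time with $\eta\sum_{n_1\le n<N}P(n)\le s$. During this phase $w$ falls by at most $s$, so $a(N)\ge\alpha$.

Write $\tau_j=\eta\sum_{n_1\le n<N}v_j(n)$. Maximality of $N$ gives $\tau_d+\eta P(N)>s$. If $\tau_d<s/2$, then $P(N)>s/2$ and we are done. Assume $\tau_d\ge s/2$.

*Growth of exposure along the chain.* Let $D_j=\tau_{j-1}-\tau_j=\eta\sum_nv_{j-1}h_j$. By (3.2), $z_j(n)-z_j(n_1)\le D_j$ for $n_1\le n\le N$. The derivative of $\log(1-\sigma(z))$ lies in $(-1,0)$, so

$$h_j(n)\ge\tfrac\beta2e^{-D_j}\qquad(n_1\le n\le N).\tag{A.3}$$

Substituting into the definition of $D_j$ gives $D_j\ge\frac\beta2e^{-D_j}\tau_{j-1}\ge\frac{\beta s}4e^{-D_j}$. Hence $D_j\ge r:=\beta s/12$.

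For $0\le k<d$, put $t_k=1+\tau_{d-k}$. This sequence increases and satisfies $t_k\ge r(k+1)$. With $\ell=\log(1/P_0)$, we have $\varepsilon\le\ell/d$, so Lemma B.5 gives

$$h_{d-k}(N)\le\ell/d+1/t_k.\tag{A.4}$$

Suppose $k\ge1$ and $t_k\le d$. For each $i<k$, (A.4) gives $h_{d-i}(N)\le(1+\ell)/t_i$, and (A.3) then gives

$$t_{i+1}-t_i=D_{d-i}\ge\log\frac{\beta r(i+1)}{2(1+\ell)} .$$

Summing and using $\log k!\ge k\log k-k$, we obtain $t_k\ge k(\log k-B)$, where $B=1+\log\frac{2(1+\ell)}{\beta r}$.

*Completion.* For every $e^{B+1}\le k<d$, whether or not $t_k\le d$, it follows that

$$\frac1{t_k}\le\frac1d+\frac1{k(\log k-B)} .$$

Comparison with an integral and (A.4) give $\sum_jh_j(N)\le\log\log d+O(1)$. From (A.4) and $t_k\ge r(k+1)$, we also get $\sum_jh_j(N)^2=O(1)$. Finally, $-\log(1-h)\le h+h^2/c_{\rm ref}$ for $0\le h\le\beta$. Therefore $-\log P(N)\le\log\log d+O(1)$. □

*Proof of (iii).* Choose $\alpha'\in(a_c(\eta),\alpha)$. For large $d$, the second entry in (A.1) is negative, so $P(N)\le C/\log d$. Part (ii) gives the matching lower bound. □

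### A.3 Theorem 3

*Proof.* Proposition B.7 allows trailing continuation updates, so the deductions from (A.1) above prove (i).

For (ii), make $n_1$ continuation updates of size $\eta$. They leave $a=a_0$ and decrease every $h_j$, so $v_j\ge P_0$ throughout. Lemma B.5 with $g=0$ gives

$$1-P(n_1)\le\sum_jh_j(n_1)\le\frac{d}{\eta P_0n_1}.$$

Now use full privilege until the additional terminal exposure first reaches $T(\alpha)$. By Lemma B.2, this gives $a(N)\ge\alpha$ and multiplies $1-P$ by at most $G=\exp(e^\eta\beta[T(\alpha)+\eta])$. Take $n_1=\lceil Gd/(\eta P_0\delta)\rceil$. □

## B SUPPORTING LEMMAS AND PROPOSITIONS

### B.1 Single Updates and the Terminal Position

**Lemma B.1 (Invariant intervals).** *For $b,p\in[0,1]$, the map $\phi(y)=y+b(p-\sigma(y))$ is increasing. It moves $\sigma(y)$ toward $p$ by at most a fraction $b/4$ of their distance. Consequently:*

- *Every run has $h_j\le\beta$ and $a_0\le a<a_{\rm ref}$.*
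- *Until the first continuation update, $h_j\ge\varepsilon$.*
- *If $\rho_n=1$ and $\eta_n=\eta$ for all $n$, then $h_j\to\beta$ and $a\to a_{\rm ref}$.*

*Proof.* We have $0<\sigma'\le1/4$, and $\sigma(\phi(y))-\sigma(y)=b\sigma'(\xi)(p-\sigma(y))$ for some $\xi$ between $y$ and $\phi(y)$. Every coordinate update in (3.2) has this form, which gives the intervals by induction. In the last case, $b\ge\eta c_{\rm ref}^d$ and $\xi$ stays in a compact interval, so the distances to the targets contract geometrically. □

**Lemma B.2 (A fully privileged update).** *If $\rho_n=1$ and $\eta_n=\eta$, then*

$$T(a(n+1))\ge T(a(n))+\eta P(n),\qquad 1-P(n+1)\le(1-P(n))\exp\big(e^\eta\beta\eta P(n)\big).$$

*Proof.* The derivative of $T(\sigma(y))$ is $1/(a_{\rm ref}-\sigma(y))$, which increases in $y$. Since $w$ rises by $\eta P(n)(a_{\rm ref}-a(n))$, the first inequality follows.

For $t\in[0,1]$, define odds $o_j^{(t)}=o_j(n)e^{t\eta\beta v_{j-1}(n)}$, with corresponding stopping probabilities $h_j^{(t)}$ and completion $P^{(t)}$. Then $h_j^{(t)}\le e^\eta h_j(n)$ and $P^{(t)}\le P(n)$. Also $o_j(n+1)\le o_j^{(1)}$, so $P(n+1)\ge P^{(1)}$. Finally,

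$$\frac{d}{dt}\log(1-P^{(t)})=\frac{P^{(t)}}{1-P^{(t)}}\,\eta\beta\sum_jv_{j-1}(n)h_j^{(t)}\le e^\eta\eta\beta P(n).$$

Integrate over $[0,1]$. □

**Lemma B.3 (Prediction requires recent privilege).** *Let $a_0<\alpha'<\alpha<a_{\rm ref}$. There is an $S_*$, depending only on these four numbers, such that every run with $a(N)\ge\alpha$ has a window $[n_0,N)$ with $S\le S_*$ and $E\ge(1-\eta/4)T(\alpha')$.*

*Proof.* Let $I=[\operatorname{logit}a_0,\operatorname{logit}a_{\rm ref}]$ and $\lambda=\min_I\sigma'$. Choose $S_0>0$ with $|I|e^{-\lambda S_0}\le\operatorname{logit}\alpha-\operatorname{logit}\alpha'$. Let $n_0$ be the largest index for which $S\ge S_0$, or $0$ if there is none. Then $S\le S_*:=S_0+1$.

Start a copy $\tilde w$ at $\tilde w(n_0)=\operatorname{logit}a_0$, and update it with the same weights $b_n=\eta_nP(n)$ and the same targets as $w$. If $n_0=0$, the two coincide. Otherwise both stay in $I$, and each update multiplies their difference by a number in $[0,1-\lambda b_n]$. In either case, $\tilde a=\sigma(\tilde w)$ satisfies $\tilde a(N)\ge\alpha'$.

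Since $\tilde a\ge a_0$, an update raises $\tilde w$ by at most $b_n\rho_n(a_{\rm ref}-\tilde a(n))$. Along an upward step, Lemma B.1 gives $a_{\rm ref}-\sigma(y)\ge(1-\eta/4)(a_{\rm ref}-\tilde a(n))$. Each update therefore raises $T(\tilde a)$ by at most $b_n\rho_n/(1-\eta/4)$. Sum over the window. □

### B.2 Loss and Recovery of Execution

**Lemma B.4 (Growth of early stopping).** *Let $\gamma_n\in[0,1]$. Suppose numbers $0\le\tilde o_j(n)\le o_j(n)$, for $n_0\le n\le N$, satisfy*

$$\tilde o_j(n+1)\ge\tilde o_j(n)\exp\big(\eta_nv_{j-1}(n)\gamma_n\big).$$

*Then $\tilde Q=1-\prod_j(1+\tilde o_j)^{-1}$ satisfies*

$$\tilde Q(N)\ge\tilde Q(n_0)\exp\Big(\frac1{1+\eta}\sum_{n_0\le n<N}\eta_nP(n)\gamma_n\Big).$$

*Proof.* Fix $n$. Put $b=\eta_nP(n)\gamma_n$ and $V_j=\prod_{i\ge j}(1+\tilde o_i(n))$, with $V_{d+1}=1$ and $V=V_1$. Since $v_{j-1}(n)\ge P(n)V_j$,

$$1+\tilde o_j(n+1)\ge1+\tilde o_j(n)(1+bV_j)=(1+\tilde o_j(n))\big[1+b(V_j-V_{j+1})\big].$$

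The product over $j$ is therefore at least $V[1+b(V-1)]$. Hence

$$\tilde Q(n+1)\ge\frac{V-1}{V}\cdot\frac{1+bV}{1+bV-b}\ge\tilde Q(n)\exp\Big(\frac b{1+bV}\Big).$$

Since $P(n)V\le1$, we have $bV\le\eta$. Iterate over the window. □

**Lemma B.5 (Recovery at one step).** *Suppose $g_n=g$ for $n_1\le n<N$ and $h_j(n_1)\ge g$. With $\tau_j=\sum_{n_1\le n<N}\eta_nv_j(n)$, we have $h_j(N)\le g+1/(1+\tau_j)$.*

*Proof.* Put $y_n=h_j(n)-g$. If $y_{n_1}=0$, it stays zero. Otherwise it stays positive, by Lemma B.1, and

$$\frac1{h_j(n+1)}=1+e^{z_j(n)}e^{\eta_nv_{j-1}(n)y_n}\ge\frac{1+\eta_nv_j(n)y_n}{h_j(n)}.$$

Thus $y_{n+1}\le y_n/(1+\eta_nv_j(n)y_n)$, that is, $1/y_{n+1}\ge1/y_n+\eta_nv_j(n)$. Sum, and use $y_{n_1}\le1$. □

### B.3 The Bound for All Schedules

The next lemma is the central estimate. It measures the training available to repair each step, discounting every update by the stopping pressure that follows it. For a window $[n_0,N)$ and $0\le j\le d$, define

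$$R_j(n)=\sum_{n\le k<N}\eta_kv_j(k)g_k,\qquad m_j=\sum_{n_0\le n<N}\eta_nv_j(n)e^{-R_j(n)}.$$

For $j\ge1$, let $X_j(n)=e^{z_j(n)-R_{j-1}(n)}$.

Put $\Lambda(m)=2+\log(m/c_{\rm ref})$. Choose $m_*\ge1$ such that $\Lambda(m)^2+2\Lambda(m)\le m$ for all $m\ge m_*$, and set

$$f(m)=1+\Lambda(\max\{m,m_*\}).$$

This function is positive and nondecreasing, is at least $\log m$, and depends only on $\beta$.

**Lemma B.6 (Available repair is limited by final completion).** *For every run and every window:*

*(a) $X_j(n)$ is nondecreasing in $n$, and $X_j(N)-X_j(n_0)\le m_{j-1}$.*

*(b) $m_j\le\exp\big(f(S)/P(N)\big)$ for $0\le j\le d$.*

*Proof.* Fix $j\ge1$ and write $b_n=\eta_nv_{j-1}(n)\le1$. The target $g_n$ cancels from the update of $X_j$, leaving

$$X_j(n+1)=X_j(n)e^{b_nh_j(n)}.\tag{B.1}$$

Since $e^{h_j}\le1/(1-h_j)=1+o_j$ and $(1+o_j)^{b_n}\le1+b_no_j$, we obtain

$$0\le X_j(n+1)-X_j(n)\le b_no_j(n)X_j(n)=b_ne^{-R_{j-1}(n)}.$$

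Summing proves (a). For (b), we show that

$$f(m_j)\ge c_j(N)\,f(m_{j-1}).\tag{B.2}$$

Write $m=m_{j-1}$. If $m\le m_*$, then $f(m)$ is the minimum value of $f$ and (B.2) is immediate. Assume $m>m_*$, and put

$$x=X_j(N)=e^{z_j(N)},\qquad \delta=\min\{1,m/x\},\qquad \Lambda=\Lambda(m).$$

*Step 1: an integral bound on $m-m_j$.* Use $v_{j-1}=v_j+v_{j-1}h_j$, the inequality $R_{j-1}\ge R_j$, and (B.1) to get

$$m-m_j\le\sum_{n_0\le n<N}e^{-R_{j-1}(n)}\log\frac{X_j(n+1)}{X_j(n)} .$$

Because $e^{z_j(n)}\ge c_j(n)\ge c_{\rm ref}$, we have $e^{-R_{j-1}(n)}\le\min\{1,X_j(n)/c_{\rm ref}\}$. Each summand is therefore at most the integral of $1/\max\{\xi,c_{\rm ref}\}$ over $[X_j(n),X_j(n+1)]$. By (a), $X_j(n_0)\ge(1-\delta)x$. Hence

$$m-m_j\le\int_{(1-\delta)x}^{x}\frac{d\xi}{\max\{\xi,c_{\rm ref}\}}.$$

*Step 2: the integral is at most $\delta\Lambda$.* Suppose first that $x\le2m$. The integrand is nonincreasing, so the integral is at most $\delta$ times the integral over $[0,x]$. This equals $\delta[1+\log(x/c_{\rm ref})]\le\delta\Lambda$. If instead $x>2m$, the integral is at most $m/(x-m)\le2\delta\le\delta\Lambda$.

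*Step 3: the change in the potential.* We now have $m_j\ge m-\delta\Lambda>0$. The condition $\Lambda^2+2\Lambda\le m$ gives $\Lambda/(m-\Lambda)\le(\Lambda+1)/(m+1)$. Since $f(m)=\Lambda+1$,

$$f(m_j)\ge f(m)+\log\Big(1-\frac{\delta\Lambda}m\Big)\ge f(m)-\frac{\delta\Lambda}{m-\Lambda}\ge f(m)\Big(1-\frac\delta{m+1}\Big).$$

Moreover, $\delta(1+x)\le1+m$, so $\delta/(m+1)\le1/(1+x)=h_j(N)$. This proves (B.2).

Multiplying (B.2) along the chain and using $m_d\le S$ gives $P(N)f(m_j)\le f(m_d)\le f(S)$ for every $0\le j\le d$. Since $f(m)\ge\log m$, (b) follows. □

**Proposition B.7 (Uniform upper bound).** *Let $d\ge2$ and $a_0<\alpha'<\alpha<a_{\rm ref}$. Take $S_*$ from Lemma B.3 and put $C=2(f(S_*)+1)$. Consider a schedule followed by any number of continuation updates. If $a(N)\ge\alpha$, then (A.1) holds.*

*Proof.* Take the window from Lemma B.3. Since $E>0$, it contains an update with $\rho_n>0$. No continuation update precedes that update, so $h_j(n_0)\ge\varepsilon$ for every $j$.

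Write $P=P(N)$, and assume $P>C/\log d$, since otherwise there is nothing to prove. With $\bar m=\max_jm_j$, Lemma B.6(b) and $1/P\le e^{1/P}$ give

$$\bar m/P\le\exp\big((f(S_*)+1)/P\big)\le\sqrt d.\tag{B.3}$$

Extend the final odds backward in time as though no repair had occurred:

$$\tilde o_j(n)=o_j(N)e^{-R_{j-1}(n)}=o_j(n)\frac{X_j(n)}{X_j(N)} .$$

By Lemma B.6(a), $\tilde o_j\le o_j$. These numbers satisfy the hypothesis of Lemma B.4 with $\gamma_n=g_n\ge\beta\rho_n$, and $\tilde Q(N)=1-P$. Therefore

$$1-P\ge\tilde Q(n_0)e^{\beta E/(1+\eta)}\ge\tilde Q(n_0)e^{\kappa_\eta\beta T(\alpha')}.\tag{B.4}$$

It remains to bound $\tilde Q(n_0)$. Put $q_j=X_j(n_0)/X_j(N)\in(0,1]$. Lemma B.6(a) gives $q_j\ge1-\bar m\,o_j(N)$. Since $\sum_jo_j(N)\le\prod_j(1+o_j(N))=1/P$, inequality (B.3) yields $\sum_jq_j\ge d-\sqrt d$. Using $1+qo\ge(1+o)^q$ for $q\in[0,1]$,

$$\prod_j(1+\tilde o_j(n_0))\ge\prod_j(1+o_j(n_0))^{q_j}\ge(1-\varepsilon)^{-(d-\sqrt d)}=P_0^{-(1-1/\sqrt d)}.$$

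Thus $\tilde Q(n_0)\ge1-P_0^{\,1-1/\sqrt d}$. Substitution into (B.4) proves (A.1). □

### B.4 The Finite Network

This subsection is not needed for Theorems 1–3. It uses three estimates from Anonymous (2027, Propositions D.24 and D.27 and Lemma D.24). They compare the finite-softmax network with the model of Section 3 at the same parameter $\theta=(z_1,\dots,z_d,w)$. With $K=d+1$:

- The population gradients differ by at most $\zeta=4K^3Me^{-L}$ in each coordinate. Both are affine in $\rho$, so this extends to $\rho=1$.
- The free accuracies differ by at most $K^2Me^{-L}$.
- The forced accuracies differ by at most $K^2e^{R-L}+KMe^{-L}$ when $\|\theta\|_\infty\le R$. We take $R=\|\theta(0)\|_\infty+K$.

That paper transfers trajectories over a fixed horizon. The following transfer holds for all horizons at once.

**Proposition B.8 (Uniform transfer).** *There is a constant $C_1$ such that, for large $d$ and $L\ge C_1d^2$, the network trained with any schedule has forced and free accuracies within $e^{-d}$ of those given by (3.1)–(3.2), at every update.*

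*Proof.* Let $e_j(n)$, for $j\le d+1$, be the absolute difference between the $j$th parameters of the two processes. Let $\mu$ be $c_{\rm ref}^d$ times the minimum of $\sigma'$ within distance one of the invariant logit intervals of Lemma B.1. Then $\log(1/\mu)=O(d)$.

Subtract the two updates. The probabilities of reaching coordinate $j$ differ by at most $\sum_{i<j}e_i(n)$. As long as $e_j(n)\le1$, we therefore have

$$e_j(n+1)\le(1-\eta_n\mu)e_j(n)+\eta_n\Big(\zeta+\sum_{i<j}e_i(n)\Big).$$

The numbers $B_j=(\zeta/\mu)(1+1/\mu)^{j-1}$ satisfy $\zeta+\sum_{i<j}B_i=\mu B_j$. If $B_{d+1}\le1$, induction on $n$ from $e_j(0)=0$ gives $e_j(n)\le B_j$ for all $j$ and $n$.

Now $B_{d+1}\le e^{O(d^2)-L}$, and the accuracies in (3.1) are $1$-Lipschitz in each parameter. For large $d$, the network's parameters also stay within the bound $R=O(d)$. Adding the two accuracy estimates above and choosing $C_1$ large enough proves the claim. □
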